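\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
\newcommand{\XU}{\mathbin{\mathsf{XU}}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\set}[2]{\{#1 \mid #2\}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\tang}[1]{\langle #1\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\oo}{\omega}
\newcommand{\Sig}{\Sigma}
\newcommand{\Del}{\Delta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\Pat}{\operatorname{Pat}}
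\newcommand{\err}{\mathsf{err}}
\newcommand{\wf}{\mathsf{wf}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\here}{\mathsf{at}}
\newcommand{\after}{\mathsf{after}}
\newcommand{\qm}{\mathord{?}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Beyond Liveness: A Dichotomy for Closure Conditions on LTL Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safety, liveness and monitorability of an $\oo$-regular language can be expressed by equations in the Boolean operations and the topological closure. For LTL formulas, safety is known to be PSPACE-complete and liveness to be EXPSPACE-complete.

We determine the complexity of every question of this kind. A closure condition is a Boolean combination of such equations in any number of languages; the tangled closure operator is allowed, too. For every fixed nontrivial closure condition and every fixed alphabet with at least two letters, deciding the condition for languages given by LTL formulas is either PSPACE-complete or EXPSPACE-complete. The dividing line is decidable. For a single equation, the problem is in PSPACE if and only if, in finite topological spaces, the equation is inherited by all dense subspaces of closures of open sets.

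Liveness fails this test and monitorability passes it. Monitorability under a safety assumption fails it, and so does an alphabet-independent variant of monitorability. Hence both are EXPSPACE-complete.
\end{abstract}

\section*{Introduction}
The choice of a verification method depends on what finite executions reveal about the specification. A safety property can be refuted by a finite prefix whenever it is violated. A liveness property can never be refuted in this way. For a monitorable property, a notion going back to Pnueli and Zaks \cite{PZ06}, a positive or negative verdict always remains within reach. All three notions are topological \cite{AS85,DL14}: they say that the language is closed, that it is dense, and that its boundary is nowhere dense.

The definitions look alike, but the costs of testing them on a formula of linear temporal logic (LTL) do not. Sistla \cite{Sis94} showed that safety is PSPACE-complete. Diekert, Muscholl and Walukiewicz \cite{DMW15} and, independently, Kupferman and Vardi \cite{KV15} showed that liveness is EXPSPACE-complete. For monitorability, PSPACE-completeness was announced in a preprint by Bauer \cite{Bau10}, the problem is listed as open in \cite{DMW15}, and EXPSPACE-completeness was stated later by Peled and Havelund \cite{PH19}; see Remark~\ref{rem:PH}. There are further notions of the same flavour, such as monitorability under an assumption, studied by Henzinger and Sara\c{c} \cite{HS20}.

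In the present paper we extend the theorem on liveness to a complete classification. We consider Boolean combinations of equations between terms built from languages, Boolean operations, closure and tangled closure, and we call them \emph{closure conditions}. The tangled closure is due to Dawar and Otto \cite{DO09} and Fern\'andez-Duque \cite{FD11}. It gives the terms the full expressive power of the modal $\mu$-calculus over the closure operator \cite{GH16}.

Our main result, Theorem~\ref{thm:main}, says that each fixed nontrivial closure condition is PSPACE-complete or EXPSPACE-complete for LTL, over any alphabet with at least two letters. The first case occurs exactly for the conditions which we call \emph{stable}. Stability is a decidable property which refers to finite topological spaces only. Thus a proof of EXPSPACE-hardness reduces to drawing a finite preorder. Two points suffice for liveness. With four points we see that monitorability under an assumption is EXPSPACE-complete, even if the assumption is a safety property. Plain monitorability is stable, and hence in PSPACE. As the two complexity classes are different, the dichotomy is unconditional.

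The lower bound starts from an idea in \cite{DMW15}: a prefix of the word proposes a computation, and the behaviour at infinity points to a mistake in it. We combine this pointer with a second one, which sits at a finite position. The two pointers together let us prescribe the topological structure of the languages up to a continuous open map onto a finite space. The use of such maps goes back to McKinsey and Tarski \cite{MT44}. For the upper bound we show that a stable condition depends only on the presence of finitely many patterns, and that each pattern is detected by a B\"uchi automaton of singly exponential size.

\section{Preliminaries}\label{sec:prelim}
Alphabets are finite. The set $\Sig^\oo$ carries the Cantor topology, in which the \emph{cylinders} $u\Sig^\oo$ with $u\in\Sig^*$ form a basis. We write BA for nondeterministic B\"uchi automaton. Suppose that all states of a BA are final and that the labels of its finite initial paths are exactly the prefixes of the words in a closed set $Z$. Then the BA accepts $Z$, by K\"onig's lemma.

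As in \cite{DMW15}, formulas of $\LTL_\Sig$ are built from $\top$ and the letters of $\Sig$ by $\neg$, $\vee$ and $\XU$. Here $\phi\XU\psi$ holds at a position if $\psi$ holds at a strictly later position and $\phi$ holds at all positions strictly in between. The language $L(\phi)\sse\Sig^\oo$ consists of the words satisfying $\phi$ at the first position. We abbreviate
\[
\Next\phi=(\neg\top)\XU\phi,\quad
\phi\Until\psi=\psi\vee(\phi\wedge(\phi\XU\psi)),\quad
\Ev\phi=\top\Until\phi,\quad \Alw\phi=\neg\Ev\neg\phi .
\]
Abbreviations which duplicate an argument will be nested only to constant depth.

Space bounds do not count the output. If an object is computed in polynomial (resp.\ exponential) space, and we apply to it a fixed number of algorithms which run in polylogarithmic space, then the composition runs in polynomial (resp.\ exponential) space. Graph reachability and emptiness of a BA can be decided in polylogarithmic space. Hardness refers to polynomial-time many-one reductions. We use three classical facts.
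\begin{description}
\item[(F1)] From a formula $\phi$ one can compute a BA for $L(\phi)$ in polynomial space \cite{VW94}. In particular, satisfiability is in PSPACE.
\item[(F2)] From a BA one can compute an equivalent complete deterministic parity automaton in polynomial space \cite{Pit07}.
\item[(F3)] Let a finite complete deterministic transition system be counter-free, that is, $x\cdot u^m=x$ with $m\ge1$ implies $x\cdot u=x$. Then all sets $\set{u}{x\cdot u=y}$ are first-order definable. Moreover, every first-order definable subset of $\Sig^\oo$ is LTL definable. These are the theorems of Sch\"utzenberger, McNaughton--Papert and Kamp; see \cite{DG08}.
\end{description}

\section{Topological properties}\label{sec:top}
\subsection{Closure conditions}
We write $K^\co$, $\ov K$ and $\intr K$ for the complement, closure and interior of a set $K$. For $r\geq 1$, the \emph{tangled closure} $\tang{K_1,\dots,K_r}$ is the largest set $Z$ such that
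\begin{equation}\label{eq:tangle}
Z\sse\ov{Z\cap K_i}\qquad\text{for all } 1\le i\le r .
\end{equation}
It exists and is closed, because (\ref{eq:tangle}) is preserved by unions and by closure. Note that $\tang K=\ov K$.

Fix $k\ge1$. By a \emph{space} we mean a nonempty topological space $X$ together with subsets $L_1,\dots,L_k$. The \emph{colour} $c(x)\in\{0,1\}^k$ of a point records which $L_i$ contain it. Subspaces and disjoint sums $X\sqcup Y$ inherit their colours. \emph{Terms} are built from the symbols $L_1,\dots,L_k$ by Boolean operations and tangled closure. A term $t$ denotes a subset $t^X$ of $X$. For a colour $s$ we let $L_s$ be the Boolean term for the set of points of colour $s$. If $k=1$, we write $L$ for the single distinguished subset.

\begin{definition}
A \emph{closure condition} is a Boolean combination of equations $t=\es$, where $t$ is a term.
\end{definition}
Inclusions and equalities between terms can be written as such equations.

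An \emph{interior map} is a map which is continuous and open. We call $Y$ an \emph{image} of $X$ if there is a surjective colour-preserving interior map $X\to Y$. The following fact is standard.

\begin{lemma}\label{lem:interior}
If $g:X\to Y$ is a colour-preserving interior map, then $t^X=g^{-1}(t^Y)$ for all terms $t$. In particular, a space and its images satisfy the same closure conditions, and $t^{X\sqcup Y}=t^X\cup t^Y$.
\end{lemma}
\begin{proof}
Taking preimages under $g$ commutes with Boolean operations and with closure. Hence the preimage of $\tang{K_1,\dots,K_r}$ satisfies (\ref{eq:tangle}) for the sets $g^{-1}(K_i)$. Conversely, $Z\sse\ov{Z\cap g^{-1}(K_i)}$ implies $g(Z)\sse\ov{g(Z)\cap K_i}$ by continuity. The claim follows by induction on $t$. \qed
\end{proof}

Terms can be \emph{relativized}: the value of $t$ in a subspace $Y$ of $X$ is the value in $X$ of a term with one additional symbol for $Y$. Just intersect every subterm with $Y$. Indeed, for $K_i\sse Y$ it follows from (\ref{eq:tangle}) that the tangled closure in $Y$ is $Y\cap\tang{K_1,\dots,K_r}$.

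\subsection{Finite spaces and stability}
A finite topological space is the same as a finite preorder, where $x\le y$ means $x\in\ov{\{y\}}$. The open sets are the upward closed sets. We put $\up x=\set{y}{x\le y}$, and $x<y$ means $x\le y$ and $y\not\le x$. A \emph{cluster} is an equivalence class of the preorder. A point, and its cluster, is \emph{final} if nothing lies strictly above it. In a finite space,
\begin{equation}\label{eq:fintangle}
x\in\tang{K_1,\dots,K_r}\iff\text{some cluster in $\up x$ meets every $K_i$.}
\end{equation}
Indeed, such a cluster satisfies (\ref{eq:tangle}). For the converse, take the cluster of a maximal point of the tangled closure above $x$. We will also use that a map $g$ from $\Sig^\oo$ to a finite space is an interior map provided that
\begin{equation}\label{eq:crit}
\text{every $\alpha$ has arbitrarily long prefixes $u$ with } g(u\Sig^\oo)=\up g(\alpha).
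\end{equation}

Call a nonempty subspace $Y\sse X$ \emph{thick} if $\ov Y=\ov U$ for some open set $U$. Such sets are known as semi-preopen \cite{And86}. If $X$ is finite, then $Y$ is thick if and only if above every $y\in Y$ there is a final point of $X$ which belongs to $Y$. For if $\ov Y=\ov U$, then $y$ is below a point of $U$, hence below a final point in $U$, and the cluster of that point meets $Y$. Conversely, let $U$ be the union of the final clusters which meet $Y$.

\begin{definition}\label{def:stable}
A closure condition is \emph{trivial} if it has the same truth value in all finite spaces. It is \emph{stable} if it has the same truth value in $X$ and in $X\sqcup Y$ whenever $X$ is a finite space and $Y$ is a thick subspace of $X$.
\end{definition}
By Lemma~\ref{lem:interior}, an equation is stable if and only if it passes from finite spaces to their thick subspaces.

In proofs it is easier to work with maps. A map between finite spaces is \emph{skeletal} if it is monotone, preserves colours, and sends final points to final points.

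\begin{lemma}\label{lem:skeletal}
A closure condition is stable if and only if it has the same truth value in $N$ and in $M\sqcup N$ whenever there is a skeletal map $f:M\to N$ between finite spaces.
\end{lemma}
\begin{proof}
The inclusion of a thick subspace is skeletal, which gives one direction. For the other, give $M\times N$ the product order and the colour of the second component, and let $X=N\sqcup(M\times N)$. The projection shows that $N$ is an image of $X$. The graph $Y=\set{(x,f(x))}{x\in M}$ is isomorphic to $M$. It is thick, since $(x,f(x))$ is final in $M\times N$ when $x$ is final in $M$. As $M\sqcup N$ is an image of $X\sqcup Y$, Lemma~\ref{lem:interior} applies. \qed
\end{proof}

\subsection{The dichotomy}
\begin{theorem}\label{thm:main}
Fix a closure condition $\cP$ and an alphabet $\Sig$ with at least two letters, and consider the following problem.
\begin{itemize}
\item {\bf Input:} Formulas $\phi_1,\dots,\phi_k\in\LTL_\Sig$.
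\item {\bf Question:} Does the space $(\Sig^\oo,L(\phi_1),\dots,L(\phi_k))$ satisfy $\cP$?
\end{itemize}
Exactly one of three cases occurs.
\begin{enumerate}
\item $\cP$ is trivial, and the answer does not depend on the input.
\item $\cP$ is stable but not trivial, and the problem is PSPACE-complete.
\item $\cP$ is not stable, and the problem is EXPSPACE-complete.
\end{enumerate}
Given $\cP$, it is decidable which case occurs. The upper bounds also hold when $\Sig$ is part of the input. If $Y\sse X$ is a counterexample to stability, then EXPSPACE-hardness holds already for inputs which satisfy all equations that are true in both $X$ and $Y$.
\end{theorem}

The proof occupies Sections~\ref{sec:aut} to~\ref{sec:lower}. We first look at some instances. An $\oo$-regular language $L$ is live if $\ov L=\Sig^\oo$, and it is monitorable if and only if $\intr(\ov L\cap\ov{L^\co})=\es$, see \cite{DL14}. In a finite space the latter equation says that no final cluster meets both $L$ and $L^\co$. We say that $L$ is \emph{monitorable under the assumption} $K$ if the equation holds in the subspace $K$, cf.~\cite{HS20}. By relativization this is an equation in $L$ and $K$.

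\begin{corollary}\label{cor:hard}
Let $L$ and $K$ be given by LTL formulas over a fixed alphabet with at least two letters. The following questions are EXPSPACE-complete.
\begin{enumerate}
\item Is $L$ live?
\item Does some finite word yield a verdict, that is, $\intr L\cup\intr(L^\co)\ne\es$?
\item Can every prefix of a word in $L$ be extended to a word which yields the positive verdict, that is, $L\sse\ov{\intr L}$? Hardness holds even for safety properties $L$.
\item Is $L$ monitorable under the assumption $K$? Hardness holds even if $L$ is monitorable and $K$ is a safety property.
\item Is $L$ monitorable under the assumption $\ov L$?
\end{enumerate}
\end{corollary}
\begin{proof}
For 1 and 2, let $X$ be a cluster $\{p,q\}$ with $L=\{p\}$, and let $Y=\{q\}$.

For 3, let $X$ consist of a point $o$ below two incomparable points $p,q$, with $L=\{o,p\}$, and let $Y=\{o,q\}$. The inclusion holds in $X$ and fails in $Y$, and $L$ is closed in both.

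For 4 and 5, let $X$ consist of a cluster $\{p,q\}$ and two more points with $p<p'<q'$. Put $L=\{p,p'\}$, $K=\{p,q,p'\}$ and $Y=\{p,q,q'\}$. In both $X$ and $Y$ the set $L$ is nowhere dense and has closure $K$. The final cluster of $K$ is $\{p'\}$, whereas that of $K\cap Y$ is $\{p,q\}$. \qed
\end{proof}

Item~1 is the theorem of \cite{DMW15,KV15}. Item~5 is related to the observation in \cite{DMW15} that adding a letter to the alphabet makes every language monitorable. The notion in item~5 does not depend on the ambient alphabet, and we see what this robustness costs.

\begin{example}\label{ex:easy}
Safety is inherited by all subspaces, and so is $\tang{L,L^\co}=\es$. Next, every final cluster of a thick subspace lies in a final cluster of the whole space. Therefore the following equations are stable, too: $L$ is nowhere dense (no final point is in $L$); $L$ is monitorable; $L$ is both live and monitorable (every final point is in $L$). All five equations hold in a suitable one-point space and fail in a cluster with two colours. Hence they are PSPACE-complete for LTL.
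\end{example}

\begin{remark}\label{rem:PH}
The statement about monitorability contradicts the EXPSPACE-hardness stated in \cite{PH19}. As we understand that reduction, it requires for satisfiable $\psi$ that $\Ev\psi$ is monitorable only if $L(\psi)$ contains a cylinder. This fails for $\psi=(a\leftrightarrow\Alw\Ev a)$ over $\{a,b\}$. The language $L(\psi)$ contains no cylinder, but every word in which both letters occur satisfies $\Ev\psi$.
\end{remark}

\section{Constructions of automata}\label{sec:aut}
\subsection{A finite image}
The cycles of a deterministic automaton, ordered by reachability as in Wagner's work \cite{Wag79}, yield a finite space.

\begin{lemma}\label{lem:image}
If $L_1,\dots,L_k$ are $\oo$-regular, then $(\Sig^\oo,L_1,\dots,L_k)$ has a finite image. For languages given by LTL formulas, such an image can be computed in exponential space.
\end{lemma}
\begin{proof}
Let $\cD$ be the product of complete deterministic parity automata for the $L_i$. Let $d_0$ be its initial state, and number its states. The colour of $\alpha$ depends only on the set $\Inf(\alpha)$ of states visited infinitely often. Put
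\[
g(\alpha)=(\min\Inf(\alpha),\,c(\alpha))\qquad\text{and}\qquad N=g(\Sig^\oo).
\]
The point $(d,s)$ gets colour $s$, and $(d,s)\le(d',s')$ means that $d'$ is reachable from~$d$.

A pair $(d,s)$ is in $N$ if and only if $d$ is reachable and there is a nonempty cycle at $d$ on which $d$ is the least state and whose infinite repetition gives colour $s$. Consequently, $g(u\Sig^\oo)$ consists of all $(d,s)\in N$ such that $d$ is reachable from $d_0\cdot u$. If $d_0\cdot u\in\Inf(\alpha)$, this set is $\up g(\alpha)$. Thus (\ref{eq:crit}) holds.

Membership in $N$ is tested by guessing the cycle while storing $k$ priorities. So $N$ can be computed from $\cD$ in polylogarithmic space. By (F1) and (F2), $\cD$ can be computed from the formulas in exponential space. \qed
\end{proof}

\begin{proposition}\label{prop:exp}
Every fixed closure condition can be decided in EXPSPACE for languages given by LTL formulas.
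\end{proposition}
\begin{proof}
By Lemma~\ref{lem:interior} we may evaluate the condition in the finite image. By (\ref{eq:fintangle}) it is a fixed first-order sentence about this coloured preorder, so it can be evaluated in space logarithmic in the size of the image. \qed
\end{proof}

\subsection{Automata for the tangled closure}
To stay within polynomial space we must avoid determinization. The next two lemmas provide the operations for which we can do so.

\begin{lemma}\label{lem:tangle}
Let $r$ be fixed. From BAs $\cA_1,\dots,\cA_r$ accepting $K_1,\dots,K_r$ one can compute a BA for $\tang{K_1,\dots,K_r}$ in polylogarithmic space.
\end{lemma}
\begin{proof}
Let $\Pi$ be the synchronous product of the $\cA_i$, without an acceptance condition. Call a state $p=(p_1,\dots,p_r)$ \emph{good} if for each $i$ there is an infinite word $\beta_i$ which is accepted by $\cA_i$ from $p_i$, and which labels a path of $\Pi$ that starts in $p$ and stays in the strongly connected component of $p$. Goodness amounts to $r$ nonemptiness tests. Delete the states from which no good state is reachable, and make all others final. It remains to prove:
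\begin{quote}
A word $u$ is a prefix of a word in $\tang{K_1,\dots,K_r}$ if and only if some extension of $u$ leads in $\Pi$ from an initial state to a good state.
\end{quote}

Let $p$ be good, and let $Z$ be the set of labels of infinite initial paths which eventually stay in the component of $p$. Each prefix of a word in $Z$ extends to a word $v$ leading to $p$, and for every such $v$ we have $v\beta_i\in Z\cap K_i$. So $Z$ satisfies (\ref{eq:tangle}). This proves the direction from right to left.

Conversely, let $u$ be a prefix of a word in the tangled closure. Apply the construction in Lemma~\ref{lem:image} to $K_1,\dots,K_r$. By Lemma~\ref{lem:interior} and (\ref{eq:fintangle}), there are mutually reachable states $d_1,\dots,d_r$ of $\cD$, a word $v$ with $d_0\cdot uv=d_1$, and nonempty cycles $y_i$ at $d_i$ which are accepting for $K_i$. Let $v_i$ lead from $d_i$ to $d_{i+1}$, where $d_{r+1}=d_1$. Let $n$ be the number of states of $\Pi$, and put
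\[
z=(y_1^nv_1\cdots y_r^nv_r)^m,\qquad
\gamma_i=y_1^nv_1\cdots y_{i-1}^nv_{i-1}\,y_i^\oo .
\]
Here $m\ge1$ is chosen such that $z$ induces an idempotent relation on the states of each $\cA_i$.

We have $uvz^{n+2}\gamma_i\in K_i$. In an accepting run of $\cA_i$ on this word, two of the states reached after $uvz^j$, $1\le j\le n+1$, coincide. Call this state $p_i$. By idempotency, $p_i$ is reached by $uvz$, it has a cycle labelled $z$, and $z\gamma_i$ is accepted from $p_i$. Thus $p=(p_1,\dots,p_r)$ is reached by $uvz$ and has a cycle labelled $z$ in $\Pi$.

To read $z\gamma_i$ in $\Pi$, follow this cycle once, and then follow it again into the factor $y_i^n$. Two of the $n+1$ states at the borders of the copies of $y_i$ coincide, so we can go on reading $y_i^\oo$ without leaving the component of $p$. Hence $p$ is good, with $\beta_i=z\gamma_i$. \qed
\end{proof}

\subsection{Automata for final clusters}
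The next lemma fails to follow from the usual closure properties of BAs, because an interior involves complementation. We use instead that LTL is deterministic when read from right to left, as are the automata of Carton and Michel \cite{CM03}. Words with an image of minimal size are a familiar tool for synchronizing automata, see \cite{Vol08}.

\begin{lemma}\label{lem:leaf}
Let $S$ be a nonempty set of colours. From formulas for $L_1,\dots,L_k$ one can compute in polynomial space a BA for the closure of
$U=\bigcap_{s\in S}\intr\ov{L_s}$.
\end{lemma}
\begin{proof}
Let $\tau(\alpha)$ be the set of subformulas of the given formulas which are satisfied by $\alpha$, and let $Q=\tau(\Sig^\oo)$. By (F1), $Q$ can be listed in polynomial space. The set $\tau(\alpha)$ determines the colour of $\alpha$. Moreover, $a\alpha$ satisfies $\phi\XU\psi$ if and only if $\alpha$ satisfies $\psi$, or both $\phi$ and $\phi\XU\psi$. Hence $u\cdot\tau(\alpha)=\tau(u\alpha)$ defines a left action of $\Sig^*$ on $Q$, and the action of a letter is computable in polynomial time.

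Let $\Sig^*$ act componentwise on $V=Q^S$. Let $V_0$ be the set of tuples whose component $s$ has colour $s$, for all $s\in S$. A cylinder is contained in $U$ if and only if each of its subcylinders meets all $L_s$ with $s\in S$. Therefore $u$ is a prefix of a word in $\ov U$ if and only if
\begin{equation}\label{eq:prefix}
\exists v\;\forall v':\quad (uvv'\cdot V)\cap V_0\ne\es .
\end{equation}
Let $V_\infty$ be the union of those strongly connected components of the action on $V$ which cannot be left. We claim that (\ref{eq:prefix}) is equivalent to
\begin{equation}\label{eq:rec}
(u\cdot V_\infty)\cap V_0\neq\es .
\end{equation}

The set $V_\infty$ is invariant and reachable from every tuple. Treating the tuples one after another, we find a word $v'$ with $v'\cdot V\sse V_\infty$. With this word, (\ref{eq:prefix}) yields (\ref{eq:rec}).

Conversely, let $b\in V_\infty$ and $u\cdot b\in V_0$. Choose $z$ such that $z\cdot V$ has minimal size. Since $b\in V_\infty$, there is a word $y$ with $yz\cdot b=b$. Put $v=yz$. Then $v\cdot V$ contains $b$ and has minimal size, too. For every $v'$ we have $vv'\cdot V\sse v\cdot V$, and minimality forces equality. So $u\cdot b\in uvv'\cdot V$, which proves (\ref{eq:prefix}).

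Now take the BA with state set $V_\infty$, initial states $V_\infty\cap V_0$ and transitions $(a\cdot b,\,a,\,b)$ for $a\in\Sig$ and $b\in V_\infty$, in which all states are final. A word $u$ labels an initial path if and only if (\ref{eq:rec}) holds. Thus the BA accepts $\ov U$. Since $|S|\le 2^k$ is bounded, it is obtained from the action on $Q$ in polylogarithmic space. \qed
\end{proof}

\section{Deciding stable conditions}\label{sec:upper}
\emph{Patterns} are defined inductively. A pattern is a pair $T=(S,\cT)$, where $S$ is a nonempty set of colours and $\cT$ is a finite set of patterns. Its height is $1$ if $\cT=\es$, and otherwise one more than the largest height in $\cT$. There are only finitely many patterns of each height. We view $T$ as a finite space: a \emph{root cluster}, which has one point for each colour in $S$, lies strictly below the disjoint sum of the members of $\cT$.

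To each pattern we attach a term, which always denotes a closed set:
\[
t_{(S,\es)}=\ov{\bigcap_{s\in S}\intr\ov{L_s}},\qquad\quad
t_{(S,\cT)}=\Bigl\langle\, L_s\cap\bigcap_{T'\in\cT}t_{T'}\;\Bigm|\; s\in S\,\Bigr\rangle\quad\text{for }\cT\ne\es .
\]

\begin{lemma}\label{lem:term}
In a finite space $N$ we have $x\in t_T^N$ if and only if there is a skeletal map $T\to N$ with values in $\up x$.
\end{lemma}
\begin{proof}
Let $T=(S,\es)$. The closure of an open set consists of the points below its final points. A final point is in $\intr\ov{L_s}$ if and only if the colour $s$ occurs in its cluster. So both sides say that some final cluster in $\up x$ has all colours of $S$.

Let $T=(S,\cT)$ with $\cT\ne\es$. Closed sets are unions of clusters. By (\ref{eq:fintangle}), $x\in t^N_T$ says that some cluster in $\up x$ has all colours of $S$ and lies in $t^N_{T'}$ for all $T'\in\cT$. By induction, this means that we can map the root cluster into that cluster and each $T'$ skeletally above it. The root cluster of $T$ is not final, so there is no further constraint. \qed
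\end{proof}

Fix a closure condition $\cP$. The \emph{type} of a point is the set of those subterms of $\cP$ which contain the point. The truth value of $\cP$ in a space depends only on the set of types which occur. Let $\theta$ be the number of sets of subterms of $\cP$, and let $\Pat(\cP)$ be the finite set of patterns of height at most $\theta$. The next proof selects maximal points, in the manner of Fine \cite{Fin85} and Zakharyaschev \cite{Zak96}.

\begin{lemma}\label{lem:small}
For every point $x$ of a finite space $N$ there is a pattern $T_x\in\Pat(\cP)$ with a skeletal map to $N$ such that the type of $x$ occurs in $T_x$, and every type occurring in $T_x$ occurs in $N$.
\end{lemma}
\begin{proof}
In a finite space the type of a point is determined by its colour, the set of colours in its cluster, and the set of types occurring strictly above it. This follows by induction on subterms. Indeed, by (\ref{eq:fintangle}) a point lies in a tangled closure if and only if its cluster meets all arguments or some point strictly above it lies in that tangled closure.

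Let $\Theta(x)$ be the set of types occurring in $\up x$. By induction on $|\Theta(x)|$ we construct $T_x$ of height at most $|\Theta(x)|$, with a skeletal map into $\up x$, such that the type of $x$ occurs in $T_x$ and all types in $T_x$ belong to $\Theta(x)$.

Choose $x'\ge x$ maximal among the points with the same type as $x$. For $y>x'$, the set $\Theta(y)\sse\Theta(x)$ misses this type, so $T_y$ is already defined. Let $S$ be the set of colours in the cluster of $x'$, and put
\[
T_x=(S,\set{T_y}{y>x'}).
\]
Map the root cluster into the cluster of $x'$, and use the given maps on the $T_y$. This map is skeletal, since the root cluster is final only if $x'$ is final. Each $T_y$ is open in $T_x$, so its points keep their types by Lemma~\ref{lem:interior}. Hence the same types occur strictly above the root cluster and strictly above $x'$. By the first paragraph, the same types occur in the root cluster and in the cluster of $x'$. \qed
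\end{proof}

\begin{proposition}\label{prop:pspace}
Every fixed stable closure condition $\cP$ can be decided in PSPACE for languages given by LTL formulas.
\end{proposition}
\begin{proof}
Let $N$ be a finite image of the input space. Let $N^*$ be the disjoint sum of all $T\in\Pat(\cP)$ which have a skeletal map to $N$. By Lemma~\ref{lem:small}, $N^*$ is nonempty, and the same types occur in $N^*$ and in $N^*\sqcup N$. There is a skeletal map $N^*\to N$. By Lemma~\ref{lem:skeletal}, $\cP$ therefore has the same truth value in $N$, in $N^*\sqcup N$, and in $N^*$.

By Lemmas~\ref{lem:term} and~\ref{lem:interior}, $T$ is a summand of $N^*$ if and only if $t_T$ denotes a nonempty subset of $\Sig^\oo$. A BA for this subset is obtained from the automata of (F1) and Lemma~\ref{lem:leaf} by a fixed number of intersections and applications of Lemma~\ref{lem:tangle}. So its emptiness can be tested in polynomial space. We perform this test for the finitely many $T\in\Pat(\cP)$, and we look up the truth value of $\cP$ in $N^*$ in a fixed table. \qed
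\end{proof}

\begin{proposition}\label{prop:meta}
It is decidable whether a given closure condition is trivial, and whether it is stable.
\end{proposition}
\begin{proof}
In Lemma~\ref{lem:small}, the same types occur in $N$ and in the sum of the patterns $T_x$. Hence a condition $\cP$ holds in some finite space if and only if it holds in a sum of distinct members of $\Pat(\cP)$. This is decidable, and triviality is decided by testing $\cP$ and $\neg\cP$.

For stability, use a new symbol $Y$. Thickness is expressed by $Y\ne\es$ and $Y\sse\ov{\intr\ov Y}$. An equation $t=\es$ holds in $X\sqcup Y$ if and only if both $t$ and its relativization to $Y$ are empty in $X$. So the counterexamples to stability are the finite models of a closure condition in $k+1$ symbols, which can be computed from $\cP$. \qed
\end{proof}

\section{Lower bounds}\label{sec:lower}
Both hardness results follow from one reduction, which does not mention the condition $\cP$.

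\begin{proposition}\label{prop:red}
Fix finite spaces $M$ and $N$, an alphabet $\Sig$ with at least two letters, and a language $W$ of finite words. Assume that
\begin{enumerate}
\item[(a)] $W$ is in PSPACE, or
\item[(b)] $W$ is in EXPSPACE and there is a skeletal map $f:M\to N$.
\end{enumerate}
Then from a word $e$ one can compute in polynomial time formulas $\phi_1,\dots,\phi_k\in\LTL_\Sig$ such that the space $(\Sig^\oo,L(\phi_1),\dots,L(\phi_k))$ has the image $M\sqcup N$ if $e\in W$, and the image $N$ if $e\notin W$.
\end{proposition}

Let $R=M\sqcup N$. We first work over the fixed alphabet
\[
\Del=R\cup A\cup\{0,1,\#,\qm\},
\]
where the union is disjoint and $A$ comes from a machine for $W$. We return to $\Sig$ in Section~\ref{sec:two}.

\subsection{Encoding EXPSPACE computations}\label{sec:enc}
We use the customary encoding with binary addresses, as in \cite{DMW15}. Take a deterministic one-tape machine for $W$ which on input $e$ stays within $\ell-1$ cells, where $\ell=2^n>|e|+2$ and $n$ is polynomial in $|e|$. In case (a) we choose $n$ such that $\ell$ itself is polynomial. A halting configuration is repeated forever. Write the computation as
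\[
\sigma_0\sigma_1\sigma_2\cdots=\$\,C_0\,\$\,C_1\,\$\cdots,\qquad |C_t|=\ell-1 .
\]
The alphabet $A$ consists of $\$$, the tape symbols, and the pairs of a state and a tape symbol. There is a fixed function $\delta:A^3\to A$ with
\[
\sigma_{j+\ell+1}=\delta(\sigma_j,\sigma_{j+1},\sigma_{j+2})\qquad\text{for all }j\ge0 .
\]
With $m=|e|+2$ and the blank $B$ we have $\sigma_0\cdots\sigma_\ell=\sigma_0\cdots\sigma_{m-1}B^{\ell-m}\$$. Let $A_f\sse A$ be the set of symbols which carry the accepting state. We assume that this state is not the initial one. Then $e\in W$ if and only if some $\sigma_j$ is in $A_f$.

An \emph{address} is a word in $\{0,1\}^n$. Let $\bin(j)$ be the address which represents $j\bmod\ell$, least significant bit first. A word $w\in(\Del\sm\{\#\})^*$ is \emph{well-formed} if
\[
w=a_0\bin(0)\;a_1\bin(1)\cdots a_J\bin(J),
\]
where $J\ge\ell$, all $a_j$ are in $A$, $a_0\cdots a_\ell=\sigma_0\cdots\sigma_\ell$, and $a_j\in A_f$ exactly for $j=J$. For such a word the set of \emph{error addresses} is
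\[
E(w)=\set{\bin(j)}{j+\ell+1\le J,\ a_{j+\ell+1}\ne\delta(a_j,a_{j+1},a_{j+2})}.
\]
For all other $w\in(\Del\sm\{\#\})^*$ put $E(w)=\{0,1\}^n$. Call $w$ \emph{valid} if $E(w)=\es$. A well-formed word is valid if and only if $a_j=\sigma_j$ for all $j\le J$. Hence \emph{there is exactly one valid word if $e\in W$, and there is none otherwise}.

\begin{lemma}\label{lem:err}
From $e$ and formulas $\pi_1,\dots,\pi_n$ one can compute in polynomial time a formula $\err(\pi_1,\dots,\pi_n)$ with the following property. Let $w\in(\Del\sm\{\#\})^*$, $\beta\in\Del^\oo$ and $i=i_1\cdots i_n\in\{0,1\}^n$. Assume that in $w\#\beta$ each $\pi_p$ has the truth value $i_p$ at all positions of $w$. Then $w\#\beta$ satisfies $\err(\pi_1,\dots,\pi_n)$ if and only if $i\in E(w)$.
\end{lemma}
\begin{proof}
We first write a formula which is evaluated on the finite word $w$, treating the $\pi_p$ as atoms. Thus $\Next\psi$ is false at the last position. A set of letters stands for its disjunction, $p$ ranges over $1,\dots,n$, and $d=n+1$. Put
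\[
\zero=A\wedge\bigwedge_p\Next^p0,\qquad
\here=A\wedge\bigwedge_p(\Next^p1\leftrightarrow\pi_p).
\]
Let $\wf$ be the conjunction of the following formulas, in which $\oplus$ is exclusive or:
\begin{align*}
&A\wedge\Alw\Bigl(A\to\Bigl(\neg\Next^d\neg A\wedge\bigwedge_p\Next^p(0\vee1)\Bigr)\Bigr),\\
&\zero\wedge\Alw\Bigl((A\wedge\Next^d\top)\to\bigwedge_p\Bigl(\Next^{d+p}1\leftrightarrow\Bigl(\Next^p1\oplus\bigwedge_{1\le q<p}\Next^q1\Bigr)\Bigr)\Bigr),\\
&\Bigl(\bigwedge_{j<m}\Next^{jd}\sigma_j\Bigr)\wedge\Next^{md}\bigl((\neg\zero\wedge(A\to B))\Until(\zero\wedge\$)\bigr),\\
&\Alw\bigl(A\to(A_f\leftrightarrow\neg\Next^d\top)\bigr).
\end{align*}
They describe, in this order, the division into blocks, the counter, the first $\ell+1$ symbols, and the place of the accepting symbol. So $\wf$ defines well-formedness. In a well-formed word, $\here$ marks the symbols $a_j$ with $\bin(j)=i$, and the next marked symbol after $a_j$ is $a_{j+\ell}$. Hence $i\in E(w)$ is expressed by
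\[
\neg\wf\vee\bigvee_{a,b,c\in A}\Ev\Bigl(\here\wedge a\wedge\Next^db\wedge\Next^{2d}c\wedge\bigl((\neg\here)\XU(\here\wedge\Next^d\neg\delta(a,b,c))\bigr)\Bigr).
\]
To evaluate this formula in $w\#\beta$, replace each $\phi\XU\psi$ by $(\phi\wedge\neg\#)\XU(\psi\wedge\neg\#)$, and only then substitute the formulas $\pi_p$. If $w$ is empty, the first conjunct $A$ of $\wf$ fails, as it should. \qed
\end{proof}

\subsection{Interior maps with two pointers}\label{sec:maps}
Let $\Del$ act on $R$ as follows: $x\cdot a=a$ if $a\in R$ and $x\le a$, and $x\cdot a=x$ otherwise. Every run is increasing, so it eventually stays in one cluster. Number the points of $R$. For $x\in R$ and $\beta\in\Del^\oo$, let $g_x(\beta)$ be the point with the least number which is visited infinitely often by the run from $x$ on $\beta$.

\begin{lemma}\label{lem:g}
The map $g_x:\Del^\oo\to R$ is an interior map, and $g_x(u\Del^\oo)=\up(x\cdot u)$ for all $u$. The sets $\set{u}{x\cdot u=y}$ and $g_x^{-1}(y)$ are first-order definable.
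\end{lemma}
\begin{proof}
All values on $u\Del^\oo$ lie above $x\cdot u$, and $g_x(uy^\oo)=y$ for $y\ge x\cdot u$. For long prefixes $u$ of $\beta$, the point $x\cdot u$ is in the cluster of $g_x(\beta)$. This gives (\ref{eq:crit}).

Suppose that $x\cdot u^j=x$ with $j\ge1$. Then no letter of $u$ lies strictly above $x$. If $u$ has no letter from the cluster of $x$, then $x\cdot u=x$. Otherwise, $x\cdot u$ and $x\cdot u^j$ both equal the last such letter. So the action is counter-free, and (F3) applies. Finally, it is a first-order statement that a point is visited infinitely often. \qed
\end{proof}

For the rest of this subsection assume that $f:M\to N$ is skeletal. Extend $f$ to $R$ by the identity on $N$. For each $y\in M$ choose a final point $y^*\ge y$.

We need a colouring of $\Del^\oo$ which looks like $M$ if there is no error, and like $N$ as soon as there is a single error. The difficulty is that the colour of one word should be determined by inspecting only a few addresses. Two addresses turn out to be enough.

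Let $x\in M$ and $E\sse\{0,1\}^n$. We define $h_{x,E}:\Del^\oo\to R$. If $\beta$ does not contain the letter $\qm$, put $h_{x,E}(\beta)=g_x(\beta)$. Otherwise write
\[
\beta=v\,\qm\,z\,\gamma,\qquad\text{where $v$ contains no $\qm$ and $|z|=n$.}
\]
Such a word points to two addresses. The $p$-th bit of $i(\beta)$ is $1$ if and only if the $p$-th letter of $z$ is $1$. The $p$-th bit of $j(\beta)$ is $1$ if and only if the factor $10^p1$ occurs infinitely often in $\beta$. With $y=x\cdot v$ we put
\[
h_{x,E}(\beta)=
\begin{cases}
g_{f(y)}(\gamma)&\text{if } i(\beta)\in E,\\
g_{f(y^*)}(\gamma)&\text{if } i(\beta)\notin E\text{ and }j(\beta)\in E,\\
g_{y^*}(\gamma)&\text{if } i(\beta)\notin E\text{ and }j(\beta)\notin E.
\end{cases}
\]
Thus the first pointer allows one attempt to jump from $M$ to $N$. A failed attempt leads to a final cluster. There the second pointer takes over, and no finite prefix restricts its value.

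\begin{lemma}\label{lem:h}
The map $h_{x,\es}$ is an interior map with range $\up x\sse M$. If $E\ne\es$, then $f\circ h_{x,E}$ is an interior map with range $\up f(x)\sse N$.
\end{lemma}
\begin{proof}
Let $E=\es$. If $u$ contains no $\qm$, then all values on $u\Del^\oo$ lie above $x\cdot u$, and the words $uy^\oo$ with $y\ge x\cdot u$ show that $h_{x,\es}(u\Del^\oo)=\up(x\cdot u)$. This gives the range, and it gives (\ref{eq:crit}) for words without $\qm$. On a cylinder $v\qm z\Del^\oo$ the map is $v\qm z\gamma\mapsto g_{y^*}(\gamma)$, so (\ref{eq:crit}) holds there by Lemma~\ref{lem:g}.

Now let $E\ne\es$ and $h=f\circ h_{x,E}$. If $u$ contains no $\qm$, then
\[
h(u\Del^\oo)=\up f(x\cdot u).
\]
The inclusion from left to right holds because $f$ is monotone. For the other one, use the cylinder $u\qm z\Del^\oo$ with $z\in E$. Again we obtain the range, and (\ref{eq:crit}) for words without $\qm$.

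It remains to consider a cylinder $v\qm z\Del^\oo$. On it $i(\beta)$ is constant. If $i(\beta)\in E$, then $h$ is given by $g_{f(y)}$ and Lemma~\ref{lem:g} applies. Let $i(\beta)\notin E$. Then all values of $h$ on the cylinder lie in $D=\up f(y^*)$. Since $f$ is skeletal, $D$ is a single cluster. So it suffices to show that every subcylinder $v\qm zu\Del^\oo$ takes every value $y'\in D$. Choose an address in $E$ and let $p_1,\dots,p_r$ be the positions of its ones. Put $\zeta=(10^{p_1}\cdots10^{p_r})^\oo$, or $\zeta=1^\oo$ if $r=0$. For $\beta=v\qm zuy'\zeta$ we have $j(\beta)\in E$. The run from $f(y^*)$ on $uy'\zeta$ stays in $D$, moves to $y'$ on the letter $y'$, and then remains there. Hence $h(\beta)=y'$. \qed
\end{proof}

\subsection{Two letters suffice}\label{sec:two}
A usual encoding of $\Del$ by binary words has a nowhere dense range, and it would change the topology. We therefore decode \emph{all} binary words.

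\begin{lemma}\label{lem:two}
Let $|\Sig|\ge2$. There is a surjective interior map $\rho:\Sig^\oo\to\Del^\oo$ such that from $\phi\in\LTL_\Del$ one can compute in polynomial time a formula for $\rho^{-1}(L(\phi))$.
\end{lemma}
\begin{proof}
A surjection $\Sig\to\{0,1\}$ induces a surjective interior map on infinite words, and formulas are translated letter by letter. So let $\Sig=\{0,1\}$ and $\Del=\{b_0,\dots,b_r\}$. Positions are numbered from $0$. A position $p\ge r$ \emph{emits} $b_j$, for $j<r$, if a factor $10^j1$ ends at $p$. It emits $b_r$ if the $r$ positions before $p$ carry $0$. These cases exclude each other, and infinitely many positions emit a letter. Let $\rho(\alpha)$ be the sequence of emitted letters.

Let $|u|\ge r$, let $v$ be the word emitted within $u$, and let $j\le r$ be maximal such that $u$ ends in $0^j$. The next emitted letter has index at least $j$. For $j\le i\le r$ and $0\le i_1,i_2,\ldots\le r$, the continuation $0^{i-j}10^{i_1}10^{i_2}1\cdots$ emits $b_ib_{i_1}b_{i_2}\cdots$. Hence
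\[
\rho(u\Sig^\oo)=v\{b_j,\dots,b_r\}\Del^\oo .
\]
So $\rho$ is continuous and open, and $u=1^r$ shows that it is surjective.

There is a fixed formula $\eta_j$ which holds at $p$ if and only if position $p+r$ emits $b_j$. Let $\eta=\bigvee_j\eta_j$. In $\phi$ replace each $b_j$ by $\eta_j$, and each $\psi\XU\psi'$ by $(\eta\to\psi)\XU(\eta\wedge\psi')$. If $\phi'$ is the result, then $(\neg\eta)\Until(\eta\wedge\phi')$ defines $\rho^{-1}(L(\phi))$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:red}}
We construct an interior map $H:\Del^\oo\to R$ whose range is $R$ if a valid word exists, and $N$ otherwise. We colour $\alpha$ by the colour of $H(\alpha)$, and we define the resulting languages by formulas. By Lemma~\ref{lem:two}, the composition $H\circ\rho$ then proves the proposition.

Fix $y_0\in N$. For a letter $a$ put $H_0(a\alpha')=g_a(\alpha')$ if $a\in N$, and $H_0(a\alpha')=g_{y_0}(\alpha')$ otherwise. This is an interior map, and it takes all values in $N$ already on the words which start with a letter from $N$. Below, $w$ is always a word without $\#$. The formula
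\[
\after_a(\psi)=(\neg a)\Until(a\wedge\Next\psi)
\]
says that $\psi$ holds right after the first $a$. By Lemma~\ref{lem:g} and (F3), each set $g_x^{-1}(y)$ is defined by a fixed formula.

\paragraph{Case (a).}
Put $H(xw\#\beta)=g_x(\beta)$ if $x\in M$ and $w$ is valid, and $H=H_0$ on all other words. The first clause concerns a finite union of cylinders, which is open and closed. So $H$ is an interior map, and it has the required range. Validity of $w$ is the conjunction of $\neg\err(\pi_1,\dots,\pi_n)$ over all choices $\pi_p\in\{\top,\neg\top\}$. There are $\ell$ choices, and $\ell$ is polynomial. Hence formulas for the colours can be computed in polynomial time.

\paragraph{Case (b).}
Put $H=H_0$ on the words which do not start with a letter from $M$. For $x\in M$ put
\[
H(x\alpha')=
\begin{cases}
f(x)&\text{if $\alpha'$ contains no $\#$,}\\
h_{x,\es}(\beta)&\text{if $\alpha'=w\#\beta$ and $w$ is valid,}\\
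f(h_{x,E(w)}(\beta))&\text{if $\alpha'=w\#\beta$ and $w$ is not valid.}
\end{cases}
\]
By Lemma~\ref{lem:h}, $H$ is an interior map on each cylinder $xw\#\Del^\oo$. Its range there is $\up x$ if $w$ is valid, and $\up f(x)$ otherwise. Suppose that $\alpha'$ contains no $\#$. Since there is at most one valid word, a sufficiently long prefix $u$ of $\alpha'$ has no valid extension. Then $H(xu\Del^\oo)=\up f(x)=\up H(x\alpha')$. Thus $H$ is an interior map with the required range.

It remains to write down the formulas. The point is that $f$ preserves colours. Hence the colour of $xw\#\beta$ is that of $h_{x,E(w)}(\beta)$, \emph{whether or not $w$ is valid}. So the colour of a word $a\alpha'$ is determined by the outcomes of a fixed number of tests. With $\alpha'=w\#\beta$ and $\beta=v\qm z\gamma$, as far as these factorizations exist, the tests are:
\begin{enumerate}
\item the letter $a$, the existence of the two factorizations, and the values $g_y(\alpha')$, $g_y(\beta)$ and $y\cdot v$ for $y\in R$;
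\item the values $g_y(\gamma)$ for $y\in R$;
\item whether $i(\beta)\in E(w)$, and whether $j(\beta)\in E(w)$.
\end{enumerate}
The tests in 1 are first-order definable and do not depend on $e$, so they are expressed by fixed formulas. The tests in 2 are expressed on $\alpha'$ by formulas $\after_\#(\after_{\qm}(\Next^n\psi))$ with fixed $\psi$. The tests in 3 are expressed on $\alpha'$ by $\err(\pi_1,\dots,\pi_n)$, where
\[
\pi_p=\after_\#(\after_{\qm}(\Next^{p-1}1))
\quad\text{and}\quad
\pi_p=\Alw\Ev\Bigl(1\wedge\Next^{p+1}1\wedge\bigwedge_{q=1}^{p}\Next^q0\Bigr),
\]
respectively. At every position of $w$ these formulas give the $p$-th bit of $i(\beta)$ and of $j(\beta)$, as Lemma~\ref{lem:err} requires. Each $\phi_i$ is a fixed Boolean combination of these formulas, where those for $\alpha'$ are prefixed by $\Next$. It can be computed in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
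A trivial condition is stable, and its answer is constant by Lemmas~\ref{lem:interior} and~\ref{lem:image}. The upper bounds are Propositions~\ref{prop:exp} and~\ref{prop:pspace}, whose proofs do not need a fixed alphabet. The case distinction is decidable by Proposition~\ref{prop:meta}.

Let $\cP$ be nontrivial. There are finite spaces $M$ and $N$ in which $\cP$ has different truth values. One of them, say $N$, disagrees with $M\sqcup N$. By Proposition~\ref{prop:red}(a) and Lemma~\ref{lem:interior}, the problem or its complement is PSPACE-hard.

Let $\cP$ be unstable, with a counterexample $Y\sse X$. Apply Proposition~\ref{prop:red}(b) to the inclusion of $M=Y$ in $N=X$. It shows that the problem or its complement is EXPSPACE-hard. All instances produced have the image $X$ or $Y\sqcup X$, so they satisfy every equation which holds in both $X$ and $Y$.

Both complexity classes are closed under complement, and the theorem follows. \qed

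\section{Conclusion and outlook}
The EXPSPACE-hardness of LTL liveness can be traced to a simple fact: a dense set may miss a dense subspace. We have seen that every failure of stability has the same effect, and that for closure conditions nothing else leads out of PSPACE.

Our classification treats the condition as fixed. The degree of the polynomial in Proposition~\ref{prop:pspace} depends on the size of the patterns, which we did not try to optimize. We do not know the complexity when a condition which is promised to be stable is part of the input.

Not every topological property is a closure condition. Over $\{a,b\}$, the languages ``infinitely many $a$'' and ``finitely many $a$'' have the same two-point image, but only the first one is a $G_\delta$ set. One may ask for a dichotomy which takes such Borel classes into account. Finally, our reduction uses the until operator to realize arbitrary finite preorders, and it would be interesting to know the classification for fragments of LTL without it.

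\end{document}
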